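\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\sse}{\mathsf{SSE}(\delta)}
\newcommand{\Lb}{\bar{L}}
\newcommand{\vX}{\underline{X}}
\newcommand{\vY}{\underline{Y}}
\newcommand{\vy}{\underline{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Converse for the Shotgun Sequencing Channel with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shotgun sequencing channel with erasures, a binary string of length $n$ is observed through randomly located reads of length $\Lb\log n$ at coverage depth $c$, and every symbol of every read is erased independently with probability $\delta$. Ali, Narayanan and Krishnan gave a converse for this channel. We give a short, self-contained proof of a stronger result: for fixed $c$, $\Lb$ and $\delta$, the capacity is zero if $\Lb(1-\delta)\le 1$, and is at most $1-e^{-c(1-\delta)}-(c/\Lb)e^{-c}$ otherwise. Their theorem follows, with one necessary correction: its upper bound is negative for some parameters, and must be replaced by zero there. The proof consists of one entropy inequality, applied once to all the reads and once to the reads that begin islands. It needs no estimates on the lengths of islands.
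\end{abstract}

\section{Introduction}
Data stored in a long DNA molecule can be retrieved by \emph{shotgun sequencing}, which returns many short substrings of the molecule, called \emph{reads}, without their locations. Two effects limit the rate of such a storage system. Some symbols are never observed, and the observed ones arrive in pieces whose order is unknown.

Lander and Waterman \cite{LW} studied the coverage of a sequence by random reads, and the \emph{islands} into which overlapping reads merge. Motahari \emph{et al.} \cite{MBT} determined when a random sequence can be reconstructed from its reads. For coded inputs of length $n$, with noise-free reads of length $\Lb\log n$ and coverage depth $c$, Ravi \emph{et al.} \cite{RVS} found the capacity to be $1-e^{-c(1-1/\Lb)}$ when $\Lb\ge1$. Their converse lets a genie merge reads into islands, and treats these as the pieces of a torn-paper channel \cite{SV,RVS2}.

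Narayanan \emph{et al.} \cite{NKP} introduced the channel $\sse$, in which each symbol of each read is erased with probability $\delta$. Ali, Narayanan and Krishnan \cite{ANK} gave a converse for it, recalled below as Theorem~\ref{thm:ank}. Theirs is the only earlier proof we know of. It sorts the islands into classes by length, counts the outputs in each class, and bounds the contribution of long islands separately. These steps use concentration and moment estimates for islands from \cite{RVS,RVS2}. Short reads require another argument, and the details fill six appendices.

Here we derive a stronger converse (Theorem~\ref{thm:main}) from a single inequality (Lemma~\ref{lem:key}). The idea is as follows. If a read fits the input at $N$ positions, then up to $\log N$ bits about its location stay hidden, even from someone who knows the input. But such a read is also about $\log N$ bits cheaper to describe, given a small random sample of substrings of the input. The two terms cancel, for every codebook. We apply this only to the first read of an island, and charge one bit for every other observed position. The lengths of the islands therefore never enter. The only facts needed about the channel statistics are two expectations and the variance of a binomial variable.

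Several ingredients come from earlier work. The island genie, and the form of the bound as coverage minus a re-ordering cost, are from \cite{RVS,SV,RVS2,ANK}. The trade-off between the entropy of the output and the ambiguity of its locations is due to Shomorony and Heckel \cite{SH}, and Shin \emph{et al.} \cite{SHS} used it for erasures. Both works treat shuffling channels, in a restricted range of parameters. Liu and Raviv \cite{LR} recently removed such restrictions for non-overlapping fragments with independent bit flips. They approximate the law of a noisy fragment by a member of a finite family, and split long fragments into prefixes and suffixes. Their Proposition~1 is the closest analogue of Lemma~\ref{lem:key} that we know. Our approximating law is Laplace's add-one estimator, which we analyze in the standard way (see \cite{Mou} for background). We use no result of these papers as a black box.

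Section~\ref{sec:prelim} gives the model, states Theorem~\ref{thm:main}, and deduces Theorem~\ref{thm:ank} from it. It also records a conflict with the achievable rate stated in \cite{NKP}. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We write $\log$ for $\log_2$, $u^+$ for $\max\{u,0\}$, $[a:b]$ for $\{a,\dots,b\}$, and $[b]$ for $[1:b]$. Strings are underlined. All limits are taken as $n\to\infty$, and $n$ is assumed large.

\section{Preliminaries and Main Result}
\label{sec:prelim}
Fix $c>0$, $\Lb>0$ and $\delta\in[0,1]$. The read length $L$ and the number of reads $K$ are integers with $L/\log n\to\Lb$ and $KL/n\to c$. In particular, $(K\log n)/n\to c/\Lb$.

The input of $\sse$ is a string $\vX\in\{0,1\}^n$, indexed by the circle $\Z_n$. Its \emph{window} at $s\in\Z_n$ is $(X_s,\dots,X_{s+L-1})$. For each $i\in[K]$, the channel draws a uniform starting position $S_i\in\Z_n$, and a set $V_i\subseteq[0:L-1]$ that contains each offset with probability $1-\delta$. All these choices are independent of each other and of $\vX$. The read $\vY_i$ is the window at $S_i$, with the symbols at offsets outside $V_i$ replaced by the erasure symbol $\perp$. For $A\subseteq[K]$, let $S_A=(S_i)_{i\in A}$ and $Y_A=(\vY_i)_{i\in A}$. We write $S$, $V$ and $Y$ for the full $K$-tuples.

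The receiver sees the multiset of reads. The capacity $C_{\sse}$ is the supremum of the rates $R$ for which codes with $2^{nR}$ codewords can be decoded with vanishing error probability. The multiset is a function of $Y$, so Fano's inequality gives
\begin{equation}
\label{eq:fano}
C_{\sse}\le\limsup_{n\to\infty}\frac1n\max_{P_{\vX}}I(\vX;Y).
\end{equation}

\begin{definition}
Read $i$ \emph{covers} the positions $S_i+[0:L-1]$, and \emph{visibly covers} the positions $S_i+V_i$. Let $\Phi_v$ be the fraction of positions that some read visibly covers. Read $i$ is a \emph{leader} if no other read covers $S_i$. Let $K'$ be the number of leaders.
\end{definition}

Apart from ties in the starting positions, the leaders are the first reads of the true islands of \cite{ANK}. A given read covers a given position with probability $L/n$, and does so visibly with probability $L(1-\delta)/n$. Since the pairs $(S_i,V_i)$ are independent,
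\begin{align}
\E[\Phi_v]&=1-\Big(1-\frac{L(1-\delta)}{n}\Big)^{K}\to1-e^{-c(1-\delta)},\label{eq:cov}\\
\frac{\E[K']}{K}&=\Big(1-\frac Ln\Big)^{K-1}\to e^{-c}.\label{eq:lead}
\end{align}
Also, $|V_1|$ is binomial with mean $L(1-\delta)$ and variance at most $L$, so
\begin{equation}
\label{eq:vis}
\E\,\Big|\frac{|V_1|}{\log n}-\Lb(1-\delta)\Big|\to0.
\end{equation}

The following is the main theorem of \cite{ANK} (Theorem~2 there), with a positive part inserted as explained in Remark~\ref{rem:plus}.

\begin{theorem}
\label{thm:ank}
Let $\delta_e=e^{-c(1-\delta)}-e^{-c}$ and
\[
B=(1-\delta_e)(1-e^{-c})-\frac{c}{\Lb}e^{-c}.
\]
If $\Lb<c/(c-\delta_e)$, then $C_{\sse}=0$. If $\Lb\ge c/(c-\delta_e)$, then $C_{\sse}\le B^+$.
\end{theorem}

\begin{remark}
\label{rem:plus}
The bound is printed in \cite{ANK} with $B$ in place of $B^+$. However, $B$ can be negative in the stated range. For $c=3$, $\delta=0.99$ and $\Lb=1.5$, we have $c/(c-\delta_e)\approx1.443$ and $B\approx-0.024$. Theorem~\ref{thm:ank} is the printed statement whenever $B\ge0$. When $B<0$, the printed bound cannot hold, and the capacity is zero.
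\end{remark}

We prove the following stronger result.

\begin{theorem}
\label{thm:main}
For all $c>0$, $\Lb>0$ and $\delta\in[0,1]$,
\begin{equation}
\label{eq:short}
C_{\sse}\le c\Big(1-\delta-\frac1{\Lb}\Big)^+.
\end{equation}
If $\Lb(1-\delta)\ge1$, then also
\begin{equation}
\label{eq:long}
C_{\sse}\le1-e^{-c(1-\delta)}-\frac{c}{\Lb}e^{-c}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ank} from Theorem~\ref{thm:main}]
From $\delta_e=\int_{c(1-\delta)}^{c}e^{-u}\,du$ we get $0\le\delta_e\le c\delta$ and $\delta_e<c$. Hence $\Lb<c/(c-\delta_e)$ implies $\Lb(1-\delta)<1$. By \eqref{eq:short}, the capacity is zero whenever $\Lb(1-\delta)\le1$. This proves the first assertion, and also the second one in that range. If $\Lb(1-\delta)>1$, we use \eqref{eq:long}, whose right side equals $B-\delta_ee^{-c}\le B$.
\end{IEEEproof}

For $\delta>0$ we have $0<\delta_e<c\delta$. So Theorem~\ref{thm:main} strictly enlarges the zero-capacity range $\Lb<c/(c-\delta_e)$, and the bound \eqref{eq:long} is strictly smaller than $B$.

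\begin{remark}
\label{rem:ach}
It is stated in \cite{NKP}, and quoted in \cite{ANK}, that for $\Lb(1-\delta)>1$ all rates below
\[
1-e^{-c(1-\delta)}-(1-\delta)\Big(e^{-c\left(1-\frac{1}{\Lb(1-\delta)}\right)}-e^{-c}\Big)
\]
are achievable. By \eqref{eq:short}, this cannot hold in that whole range. For $c=2$, $\delta=0.3$ and $\Lb=1.75$, the expression is about $0.363$, whereas \eqref{eq:short} gives $C_{\sse}\le9/35\approx0.257$. A likely cause is the proof of Lemma~4 in the arXiv version of \cite{NKP}. It counts the reads compatible with a given string without allowing for the erasures in those reads.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Let $\vX$ have an arbitrary distribution. None of our final bounds on $I(\vX;Y)$ depends on it, so \eqref{eq:fano} applies to them. The proof has three steps.
\begin{itemize}
\item We bound the information in any set of reads in terms of the entropy of their starting positions.
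\item Applying this bound to all the reads gives \eqref{eq:short}.
\item Applying it to the leaders, after a genie has located every read relative to a leader, gives \eqref{eq:long}.
\end{itemize}

\subsection{An inequality for reads at unknown positions}
Let $m=\lceil n/\log^2n\rceil$ and
\[
\epsilon_n=mL+K\log\frac{2n}{m}=O\Big(\frac{n\log\log n}{\log n}\Big)=o(n).
\]

\begin{lemma}
\label{lem:key}
Fix $A\subseteq[K]$ and the sets $V_i$, $i\in A$. Let the starting positions $S_A$ have any joint distribution, and be independent of $\vX$. Then the resulting reads satisfy
\[
I(\vX;Y_A)\le\sum_{i\in A}\max\{|V_i|,\log n\}-H(S_A)+\epsilon_n.
\]
\end{lemma}

\begin{IEEEproof}
Say that a window \emph{matches} a read if the two agree wherever the read is unerased. Let $N_i\ge1$ be the number of positions $s\in\Z_n$ whose window matches $\vY_i$. Given $(\vX,Y_A)$, the tuple $S_A$ has at most $\prod_{i\in A}N_i$ possible values. Since $Y_A$ is a function of the independent variables $\vX$ and $S_A$,
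\begin{align}
H(Y_A|\vX)&=H(S_A)-H(S_A|\vX,Y_A)\nonumber\\
&\ge H(S_A)-\sum_{i\in A}\E[\log N_i].\label{eq:lower}
\end{align}

To bound $H(Y_A)$, draw $m$ uniform positions, independently of each other and of $(\vX,S_A)$. Let $G$ be the list of the windows of $\vX$ at these positions. The positions are not recorded, so $H(G)\le mL$. Let $M(\vy)$ be the number of entries of $G$ that match $\vy$. Each entry matches exactly one of the $2^{|V_i|}$ reads $\vy$ with unerased set $V_i$. Therefore
\[
Q_i(\vy|G)=\frac{1+M(\vy)}{2^{|V_i|}+m}
\]
is a probability distribution on these reads. Given $(\vX,S_A)$, the count $M(\vY_i)$ is binomial with parameters $m$ and $p=N_i/n$, so
\begin{align}
\E\Big[\frac1{1+M(\vY_i)}\,\Big|\,\vX,S_A\Big]&=\int_0^1(1-p+pu)^m\,du\nonumber\\
&\le\frac1{mp}=\frac{n}{mN_i}.\label{eq:binom}
\end{align}
It follows that
\begin{align*}
H(\vY_i|G)&\stackrel{(a)}{\le}\E\Big[\log\frac{1}{Q_i(\vY_i|G)}\Big]\\
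&\stackrel{(b)}{\le}\E\Big[\log\frac{(2^{|V_i|}+m)\,n}{mN_i}\Big]\\
&\stackrel{(c)}{\le}\max\{|V_i|,\log n\}+\log\frac{2n}{m}-\E[\log N_i].
\end{align*}
Here $(a)$ is the nonnegativity of relative entropy, $(b)$ follows from \eqref{eq:binom} by Jensen's inequality given $(\vX,S_A)$, and $(c)$ uses $2^{|V_i|}+m\le2\max\{2^{|V_i|},n\}$. Thus
\begin{align*}
H(Y_A)&\le H(G)+\sum_{i\in A}H(\vY_i|G)\\
&\le\sum_{i\in A}\max\{|V_i|,\log n\}-\sum_{i\in A}\E[\log N_i]+\epsilon_n.
\end{align*}
Subtracting \eqref{eq:lower} cancels the terms $\E[\log N_i]$ and proves the lemma.
\end{IEEEproof}

\subsection{Proving \eqref{eq:short}}
Given $V$, the tuple $S$ is uniform on $\Z_n^K$ and independent of $\vX$. We apply Lemma~\ref{lem:key} with $A=[K]$ and $H(S)=K\log n$, and average over $V$. As $V$ is independent of $\vX$, this gives
\[
I(\vX;Y)\le I(\vX;Y|V)\le K\,\E\big[(|V_1|-\log n)^+\big]+\epsilon_n.
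\]
By \eqref{eq:vis}, the right side divided by $n$ tends to $(c/\Lb)(\Lb(1-\delta)-1)^+$. With \eqref{eq:fano}, this proves \eqref{eq:short}.

\subsection{Proving \eqref{eq:long}}
Now let $A$ be the set of leaders. Cut the circle $\Z_n$ just before the starting position of each leader. By the definition of a leader, these cuts are distinct and none of them splits a read. If $K'\ge1$, we obtain $K'$ arcs, and we label each arc by the leader at its beginning.

The genie reveals a variable $T$, which consists of $V$, the set $A$, the length of each labelled arc, and, for every read, the label of its arc and its offset in that arc. It does not reveal where the arcs lie on the circle. If $K'=0$, we set $T=(S,V)$. In both cases $T$ is a function of $(S,V)$, and it determines $K'$ and $\Phi_v$.

\begin{claim}
\label{claim:genie}
For every value $t$ of $T$,
\begin{align}
H(S_A|T=t)&\ge\log(K'!),\label{eq:order}\\
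H(Y|Y_A,T=t)&\le n\Phi_v-\sum_{i\in A}|V_i|.\label{eq:rest}
\end{align}
\end{claim}

\begin{IEEEproof}
For \eqref{eq:order} we may assume $K'\ge1$. Given $T=t$, the tuple $S$ is uniform on the tuples consistent with $t$, and it is determined by $S_A$. So it suffices to find $K'!$ consistent tuples. Lay the arcs end to end from position $0$, in any order, with each arc carrying its reads. Reads in different arcs remain disjoint, and offsets within an arc do not change. Hence the leaders, the arcs and the value of $T$ stay the same. Different orders give different tuples.

For \eqref{eq:rest}, note that $t$ specifies which unerased symbols of the reads are copies of the same input position. Given $t$, the tuple $Y$ is therefore described by $n\Phi_v$ bits, one for each visibly covered position. The leaders lie in different arcs, so $Y_A$ supplies $\sum_{i\in A}|V_i|$ of these bits.
\end{IEEEproof}

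Given $T=t$, the sets $A$ and $V_i$ are fixed, and $S_A$ is still independent of $\vX$. Lemma~\ref{lem:key} and Claim~\ref{claim:genie} thus give
\begin{align*}
&I(\vX;Y|T=t)\\
&\quad\le I(\vX;Y_A|T=t)+H(Y|Y_A,T=t)\\
&\quad\le n\Phi_v-\log(K'!)+\sum_{i\in A}(\log n-|V_i|)^++\epsilon_n.
\end{align*}
We extend the last sum to all $i\in[K]$ and average over $t$. Since $T$ is independent of $\vX$, we have $I(\vX;Y)\le I(\vX;Y|T)$, and so
\begin{align}
I(\vX;Y)&\le n\,\E[\Phi_v]-\E[\log(K'!)]\nonumber\\
&\quad+K\,\E\big[(\log n-|V_1|)^+\big]+\epsilon_n.\label{eq:final}
\end{align}

The first term is given by \eqref{eq:cov}. The third term is $o(n)$ by \eqref{eq:vis}, because $\Lb(1-\delta)\ge1$. For the second term, we use $k!\ge(k/e)^k$, the convexity of $u\log(u/e)$, and then \eqref{eq:lead} together with $\log K/\log n\to1$:
\[
\frac1n\E[\log(K'!)]\ge\frac{\E[K']}{n}\log\frac{\E[K']}{e}\to\frac{c}{\Lb}e^{-c}.
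\]
Dividing \eqref{eq:final} by $n$ and using \eqref{eq:fano} proves \eqref{eq:long}, and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}
Lemma~\ref{lem:key} also replaces two steps of \cite{ANK} that we could not justify. Appendix~B there treats the erased input bits as uniform given the islands, which need not hold for an arbitrary codebook. Appendix~D conditions on the erasure patterns and then divides the number of outputs by the number of orderings of the islands, although islands with different patterns are not interchangeable. In our proof the factorial comes from the starting positions, through \eqref{eq:order}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Both parts of the converse of \cite{ANK} follow, in a sharper form, from one inequality for reads at unknown positions. The resulting bounds are not tight in general: for $\delta=0$ and $\Lb>1$, both exceed the capacity found in \cite{RVS}. We do not determine the capacity of $\sse$ when $\delta>0$ and $\Lb(1-\delta)>1$. By Remark~\ref{rem:ach}, doing so will also require the achievable rates to be revisited.

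\end{document}
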